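# On the Existence and Computation of Algebraic Solutions to Linear Equations Involving Interval Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the solvability of the system $\mathbf A\times\mathbf x=\mathbf b$ with an $n\times n$ interval matrix in directed (Kaucher) interval arithmetic. From a relation for the midpoint of a product we derive two existence theorems, neither of which requires the intervals to be narrow. If every real matrix $A$ in the proper projection of $\mathbf A$ is nonsingular together with its matrix of moduli $|A|$, then a solution exists for every $\mathbf b$. If only the matrices $|A|$ are assumed nonsingular, the same holds provided that $\mathbf A\times\mathbf x=0$ has no nonzero solution, which is the case for almost all such $\mathbf A$. For rational data, the search problems belonging to the two theorems are PPAD-complete and PPA-complete, respectively. The first remains hard for sparse, uniformly well-conditioned systems and a fixed residual. We give a finite pivoting algorithm which finds a solution under the hypothesis of the first theorem.

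## 1 Introduction

An *algebraic* (or *formal*) solution to a linear system with interval matrix $\mathbf A$ and interval right-hand side $\mathbf b$ is an interval vector $\mathbf x$ for which

$$\mathbf A\times\mathbf x=\mathbf b \tag{1}$$

holds in interval arithmetic [18]. For ordinary interval data, such solutions give inner estimates of the usual solution sets [10], [21]:

i) a proper solution to (1) is a box inside the *tolerable solution set*;

ii) a proper solution to the system with the dual matrix is a box inside the *united solution set*.

Equation (1) is posed in Kaucher's arithmetic of directed intervals [9], because in ordinary interval arithmetic even a scalar equation is often unsolvable. This raises two questions: which systems become solvable, and how hard is it to solve them?

For a real square matrix $A$ the answer is classical. The system splits into one with matrix $A$ for the midpoints and one with matrix $|A|=(|a_{ij}|)$ for the radii. It is solvable for every $\mathbf b$ exactly when both matrices are nonsingular, in which case $A$ is called *absolutely regular*. For an interval matrix the splitting fails, and (1) is a nonlinear problem.

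S. Markov, E. Popova and Ch. Ullrich [14] obtained a solution under diagonal dominance, as the limit of an iteration due to L. Kupriyanova [10]. Further contraction conditions are given in [13], [22]. S. Shary [21] recognized the role of absolute regularity and proved existence for sufficiently narrow matrices by a topological argument. His subdifferential Newton method works well in practice, but its general justification remains difficult [22]. A. Lakeyev studied existence and uniqueness through real systems with moduli [12], and showed that (1) is NP-hard for unrestricted data [11]. That result does not apply to classes of systems in which a solution is guaranteed. The existence theorems known to us either assume narrowness or also imply uniqueness, as does J. Rohn's theorem for real equations with moduli [19].

The present work has four aims:

i) to show that (1) is solvable for every $\mathbf b$ whenever all real matrices within $\mathbf A$ are absolutely regular (Theorem 3.1). Thus solvability of the point systems implies solvability of the interval system, although uniqueness may be lost;

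ii) to prove a Fredholm-type alternative under a condition on the matrices $|A|$ alone (Theorem 3.2). It yields solvability for every $\mathbf b$ for almost all $\mathbf A$ satisfying this condition, even if $\mathbf A$ contains singular matrices;

iii) to determine the complexity of both theorems. The first is computationally equivalent to Brouwer's theorem, and the second to the Borsuk–Ulam theorem (Theorems 4.1 and 4.2). The hard systems have proper data and only proper solutions, so the lower bounds also hold in ordinary interval arithmetic;

iv) to formulate a finite algorithm for all square systems covered by i).

## 2 Directed interval arithmetic

A directed interval is a pair $\mathbf a=[a^-,a^+]$ of real numbers, and $D$ denotes the set of all such pairs. We also write $\mathbf a=(a';a'')$, where $a'=(a^++a^-)/2$ is the midpoint and $a''=(a^+-a^-)/2$ is the radius. The interval is *proper* if $a''\ge0$. Its *dual* is $\overline{\mathbf a}=(a';-a'')$. Its *proper projection* is $\mathrm{pro}(\mathbf a)=(a';|a''|)$, regarded as a set of real numbers. Addition and its inverse operation $-_h$ act component-wise.

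These notations, as well as moduli and the positive part $(t)_+=\max\{t,0\}$, are applied to vectors and matrices entry by entry. We put $\|\mathbf a\|=\max\{|a^-|,|a^+|\}$ and use the maximum norm for vectors and the row-sum norm for matrices. The vector of ones is $e$. For $K\ge0$ let $\Pi_K(t)=\max\{-K,\min\{K,t\}\}$.

Define

$$\mu(\mathbf x)=\tfrac12(|x^+|-|x^-|)=\mathrm{sgn}(x'x'')\min\{|x'|,|x''|\},$$

$$\nu(\mathbf x)=\tfrac12(|x^+|+|x^-|)=\max\{|x'|,|x''|\}.$$

If $x'$ and $x''$ each change by at most $\theta$, then so do $\mu$ and $\nu$.

Kaucher's product (see [9] and [22, Table 1 and Proposition 1]) can be written as follows. If $|a''|\le|a'|$, then

$$\mathbf a\times\mathbf x=\big(a'x'+\mathrm{sgn}(a')\,a''\mu(\mathbf x);\ |a'|x''+a''\nu(\mathbf x)\big). \tag{2}$$

If $\mathbf a=[-q,p]$ with $p,q>0$, then

$$\mathbf a\times\mathbf x=[-\max\{pv,qu\},\ \max\{pu,qv\}],\qquad u=(x''+x')_+,\quad v=(x''-x')_+ . \tag{3}$$

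The remaining case follows from the general rule $\overline{\mathbf a\times\mathbf x}=\overline{\mathbf a}\times\overline{\mathbf x}$. The product is associative, and for real $s$ we have

$$s\mathbf x=(sx';|s|x''),\qquad \mathbf a\times(s\mathbf x)=s(\mathbf a\times\mathbf x). \tag{4}$$

For $\mathbf A\in D^{m\times n}$ we put $(\mathbf A\times\mathbf x)_i=\sum_j\mathbf a_{ij}\times\mathbf x_j$. This is a continuous, piecewise linear function of $\mathbf x$.

The next relation shows that part of the splitting into midpoints and radii survives for interval coefficients.

**Proposition 2.1** *(Midpoint Law) For all $\mathbf a,\mathbf x\in D$ there are $\alpha_1,\alpha_2\in\mathrm{pro}(\mathbf a)$ such that*

$$(\mathbf a\times\mathbf x)'=\alpha_1x',\qquad \big|(\mathbf a\times\mathbf x)''-|\alpha_2|x''\big|\le\|\mathbf a\|\,|x'| .$$

**Proof.** In case (2) the first claim follows from $|\mu(\mathbf x)|\le|x'|$. For the second, $\nu(\mathbf x)$ differs from $|x''|$ by at most $|x'|$, and $|a'|x''+a''|x''|=(|a'|\pm a'')x''$. The numbers $|a'|\pm a''$ are the moduli of the end-points of $\mathbf a$.

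In case (3) we may assume $x'\ge0$, by (4). Then $0\le u-v\le2x'$, and

$$-q(u-v)\le\max\{pu,qv\}-\max\{pv,qu\}\le p(u-v).$$

Hence $-qx'\le(\mathbf a\times\mathbf x)'\le px'$. Both $u$ and $v$ are within $x'$ of $(x'')_+$, so the radius of the product is within $\|\mathbf a\|x'$ of $\|\mathbf a\|(x'')_+$. Take for $\alpha_2$ an end-point of largest modulus if $x''\ge0$, and zero otherwise.

The last case follows by dualization, which preserves midpoints and changes the signs of radii. □

The set $\mathrm{abs}(\mathbf A)=\{|A| : A\in\mathrm{pro}(\mathbf A)\}$ is again a proper interval matrix. Summation gives the following.

**Corollary 2.1** *For $\mathbf A\in D^{m\times n}$ and $\mathbf x\in D^n$ there are $A_1\in\mathrm{pro}(\mathbf A)$ and $A_2\in\mathrm{abs}(\mathbf A)$, depending on $\mathbf x$, such that*

$$(\mathbf A\times\mathbf x)'=A_1x',\qquad \|(\mathbf A\times\mathbf x)''-A_2x''\|\le\|\mathbf A\|\,\|x'\|. \tag{5}$$

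We say that a proper $m\times n$ interval matrix $\mathbf C$ has *full rank* if every $C\in\mathbf C$ has rank $m$. A square interval matrix of full rank is called *regular*. For $y\in R^m$ define

$$\psi_{\mathbf C}(y)=\big((C')^Ty-(C'')^T|y|\big)_+-\big(-(C')^Ty-(C'')^T|y|\big)_+ ,$$

and let $\gamma(\mathbf C)=\min_{\|y\|=1}\|\psi_{\mathbf C}(y)\|$. The first part of the next proposition is the Oettli–Prager criterion [15].

**Proposition 2.2** *i) We have $\psi_{\mathbf C}(y)=0$ if and only if $C^Ty=0$ for some $C\in\mathbf C$. In particular, $\gamma(\mathbf C)>0$ if $\mathbf C$ has full rank.*

*ii) Let $K>0$ and $y=\Pi_K(y-g)$, where $\|g-C\psi_{\mathbf C}(y)\|\le\beta$ for some $C\in\mathbf C$. Then either $g=0$, or*

$$\|y\|=K\quad\text{and}\quad\|\psi_{\mathbf C}(y/K)\|^2\le m\beta/K .$$

**Proof.** As $C$ runs over $\mathbf C$, the components of $C^Ty$ run independently over intervals. The components of $\psi=\psi_{\mathbf C}(y)$ are the points of these intervals nearest to zero. This proves i). It also gives $(C^Ty)_j\psi_j\ge\psi_j^2$, whence $y^TC\psi\ge\|\psi\|^2$ for all $C\in\mathbf C$.

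In ii) we have $y_i=-K\,\mathrm{sgn}(g_i)$ whenever $g_i\ne0$. So if $g\ne0$, then $\|y\|=K$ and $y^Tg\le0$. Therefore $\|\psi\|^2\le y^T(C\psi-g)\le mK\beta$. It remains to divide by $K^2$. □

## 3 Applications to the existence of algebraic solutions

Given $\mathbf A\in D^{m\times n}$ and $\mathbf b\in D^m$, we write $\psi_1=\psi_{\mathrm{pro}(\mathbf A)}$, $\psi_2=\psi_{\mathrm{abs}(\mathbf A)}$ and $M=1+\|\mathbf b\|+\sum_{i,j}\|\mathbf a_{ij}\|$. All maps in the following proofs are explicit and piecewise linear, which will be needed in Section 4.

**Theorem 3.1** *For $\mathbf A\in D^{m\times n}$ the following are equivalent:*

*i) $\mathrm{pro}(\mathbf A)$ and $\mathrm{abs}(\mathbf A)$ have full rank;*

*ii) $A\mathbf x=\mathbf b$ is solvable for every real $A\in\mathrm{pro}(\mathbf A)$ and every $\mathbf b\in D^m$;*

*iii) $\mathbf B\times\mathbf x=\mathbf b$ is solvable for every $\mathbf B\in D^{m\times n}$ with $\mathrm{pro}(\mathbf B)\subseteq\mathrm{pro}(\mathbf A)$ and every $\mathbf b\in D^m$.*

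**Proof.** Since $A\mathbf x=(Ax';|A|x'')$, conditions i) and ii) are equivalent. Clearly iii) implies ii). Condition i) passes from $\mathbf A$ to $\mathbf B$, so it suffices to solve (1) under i).

Choose $\delta>0$ smaller than both $\gamma(\mathrm{pro}(\mathbf A))$ and $\gamma(\mathrm{abs}(\mathbf A))$, and put

$$K_1=mM/\delta^2,\qquad K_2=m(M^2K_1+M)/\delta^2 .$$

For $y,z\in R^m$ let

$$\mathbf x=(\psi_1(y);\psi_2(z)),\qquad g=(\mathbf A\times\mathbf x)'-b',\qquad h=(\mathbf A\times\mathbf x)''-b''.$$

By Brouwer's theorem the map

$$(y,z)\mapsto\big(\Pi_{K_1}(y-g),\ \Pi_{K_2}(z-h)\big) \tag{6}$$

has a fixed point in the box $\|y\|\le K_1$, $\|z\|\le K_2$. At this point $\|x'\|\le MK_1$, and (5) gives

$$\|g-A_1\psi_1(y)\|\le M,\qquad \|h-A_2\psi_2(z)\|\le M^2K_1+M .$$

If $g\ne0$, Proposition 2.2 yields a unit vector at which $\|\psi_1\|\le\delta$. If $h\ne0$, it yields one at which $\|\psi_2\|\le\delta$. Both contradict the choice of $\delta$, so $\mathbf x$ solves (1). □

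The hypothesis of [14, Proposition 3.1] makes every $A$ and $|A|$ strictly diagonally dominant, so it is a special case of i). The solution in Theorem 3.1 need not be unique even for $m=n$; see the remark after Theorem 4.1.

The two conditions in i) do not play equal roles.

**Theorem 3.2** *(Fredholm-type Alternative) Let $\mathbf A\in D^{n\times n}$ and let $\mathrm{abs}(\mathbf A)$ be regular. If $\mathbf A\times\mathbf x=0$ has only the zero solution, then (1) is solvable for every $\mathbf b\in D^n$.*

The underlying topological principle is known: the degree of a map commuting with a linear involution is congruent modulo 2 to its degree on the fixed subspace (see, e.g., [7]). Here the involution is $\mathbf x\mapsto(-1)\mathbf x$. We give a direct reduction to the Borsuk–Ulam theorem, in which the radii are encoded by auxiliary variables that change sign.

**Proof.** Choose $0<\delta<\gamma(\mathrm{abs}(\mathbf A))$, and put $K=nM/\delta^2$ and $N=(n+1)^2$. For $w\in R^{n+1}$ and $Y\in R^{n\times(n+1)}$ define successively

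$$\eta_i=\max_j|Y_{ij}|,\qquad z=K(2N\eta-e),$$

$$x'=(w_1,\dots,w_n),\qquad x''=\psi_2(z),\qquad s=w_{n+1},$$

$$g=(\mathbf A\times\mathbf x)'-sb',\qquad h=(\mathbf A\times\mathbf x)''-|s|b'',\qquad t=\frac{Ke+\Pi_K(z-h)}{2NK}.$$

Note that $0\le t_i\le1/N$. Consider the continuous map $\Phi:R^N\to R^{N-1}$,

$$\Phi(w,Y)=\Big(g,\ \big(Y_{ij}-\Pi_{t_i}(w_j)\big)_{i,j}\Big). \tag{7}$$

When $(w,Y)$ changes sign, $\eta$ and $z$ are unchanged and $\mathbf x$ becomes $(-1)\mathbf x$. By (4), $g$ changes sign, while $h$ and $t$ are unchanged. Thus $\Phi$ is odd. By the Borsuk–Ulam theorem it vanishes at a point with $\sum|w_j|+\sum|Y_{ij}|=1$.

At this point $|Y_{ij}|=\min\{t_i,|w_j|\}$. All $N$ coordinates therefore have modulus at most $\|w\|$, so $\|w\|\ge1/N\ge t_i$. It follows that $\eta=t$, that is, $z=\Pi_K(z-h)$. By (5),

$$\|h-A_2\psi_2(z)\|\le M(\|x'\|+|s|)\le M .$$

If $h\ne0$, Proposition 2.2 yields a unit vector at which $\|\psi_2\|\le\delta$, which is impossible. Hence $g=h=0$, and

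$$\mathbf A\times\mathbf x=s\mathbf b,\qquad (x',s)\ne0 . \tag{8}$$

If $s=0$, then $\mathbf x$ is a nonzero solution to the homogeneous equation. Otherwise $(1/s)\mathbf x$ solves (1), by (4). □

**Corollary 3.1** *Let $U\subset D^{n\times n}=R^{2n^2}$ be the open set of matrices with regular $\mathrm{abs}(\mathbf A)$. For all $\mathbf A\in U$ outside a set of Lebesgue measure zero, (1) is solvable for every $\mathbf b$.*

**Proof.** Let $E$ consist of those $\mathbf A\in U$ for which the homogeneous equation has a nonzero solution. This set is semialgebraic, so it suffices to show that it has no interior point.

Let $\mathbf A\in E$. The entrywise smallest matrix in $\mathrm{abs}(\mathbf A)$ is nonsingular. Hence there is a permutation $\pi$ with $0\notin\mathrm{pro}(\mathbf a_{i\pi(i)})$ for all $i$. Let $P$ have the entries $\mathrm{sgn}(a'_{i\pi(i)})$ in these positions and zeros elsewhere. For $\varepsilon>0$, formula (2) gives

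$$(\mathbf A+\varepsilon P)\times\mathbf x=\mathbf A\times\mathbf x+\varepsilon P\mathbf x .$$

The map $\mathbf x\mapsto P\mathbf x$ is an invertible linear map $\tilde P$ of $R^{2n}$. The map $\mathbf x\mapsto\mathbf A\times\mathbf x$ has finitely many linear pieces $J$, and each $J+\varepsilon\tilde P$ is singular for only finitely many $\varepsilon$. So $\mathbf A+\varepsilon P\notin E$ for all small $\varepsilon>0$. □

**Example.** Let

$$\mathbf A=\begin{pmatrix}\mathbf a&-1&0\\0&1&-1\\-1&0&1\end{pmatrix},\qquad \mathbf a=[1/2,3].$$

For $a\in\mathbf a$ we have $\det A=a-1$ and $\det|A|=a+1$. Thus $\mathbf A$ contains a singular matrix, but $\mathrm{abs}(\mathbf A)$ is regular. The homogeneous equation gives $\mathbf x_1=\mathbf x_2=\overline{\mathbf x}_3$ and $\mathbf a\times\mathbf x_1=\overline{\mathbf x}_1$. Multiplying by $\overline{\mathbf a}$ we obtain $\frac32\mathbf x_1=\mathbf x_1$, so $\mathbf x=0$. Hence (1) is solvable for every $\mathbf b$.

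**Remark.** In Theorem 3.2 one cannot replace $\mathrm{abs}(\mathbf A)$ by $\mathrm{pro}(\mathbf A)$. Let $A$ be any real matrix without zero entries such that $y^T|A|=0$ for some $y\ne0$. It may well be nonsingular. Put $\mathbf a_{ij}=(a_{ij};\varepsilon\,\mathrm{sgn}\,y_i)$ with small $\varepsilon>0$. By (2),

$$y^T(\mathbf A\times\mathbf x)''=\varepsilon\sum_i|y_i|\sum_j\nu(\mathbf x_j).$$

The homogeneous equation then has only the zero solution, but (1) is unsolvable whenever $y^Tb''<0$.

## 4 Applications to the complexity of algebraic solutions

In this section all data are rational and $\mathbf A$ is square. To avoid having to verify the hypotheses of the two theorems, we allow a witness of their failure as an answer.

**Problem I.** Find a solution to (1), or a singular matrix in $\mathrm{pro}(\mathbf A)$ or in $\mathrm{abs}(\mathbf A)$.

**Problem II.** Find a solution to (1), a nonzero solution to $\mathbf A\times\mathbf x=0$, or a singular matrix in $\mathrm{abs}(\mathbf A)$.

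The classes $\mathrm{PPAD}\subseteq\mathrm{PPA}$ consist of search problems which always have an answer [16]. Finding a Nash equilibrium of a bimatrix game is PPAD-complete [1]. Integer factoring has a randomized polynomial-time reduction to every PPA-complete problem [8].

We use three known facts. A *linear circuit* is a straight-line program built from rational constants, $+$, $-$, $\max$, $\min$ and multiplication by rational constants.

(F1) Finding an exact fixed point of a linear circuit which maps a box into itself is in PPAD [5].

(F2) For a linear circuit $\Phi:R^N\to R^{N-1}$, finding $v$ with $\sum|v_i|=1$ and $\Phi(v)=\Phi(-v)$ is in PPA [3, Lemma 5].

(F3) There is a polynomial $p_0$ with the following property. If a rational system of linear inequalities of encoding length at most $L$ can be satisfied up to an error $2^{-p_0(L)}$, then it is feasible, and a solution can be found in polynomial time. Indeed, the least possible error is the value of a linear program and so has polynomial length [20].

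**Proposition 4.1** *Problem I is in PPAD, and Problem II is in PPA.*

**Proof.** Let $\mathbf C$ be $\mathrm{pro}(\mathbf A)$ or $\mathrm{abs}(\mathbf A)$. Suppose that $\|y\|=|y_k|=1$ and $\|\psi_{\mathbf C}(y)\|\le\delta$. Let $\Sigma$ be a diagonal matrix with entries $\pm1$ and $\Sigma y=|y|$. Then $y$ satisfies the linear system

$$\Sigma v\ge0,\qquad(\Sigma v)_k=1,\qquad\pm(C')^Tv\le(C'')^T\Sigma v$$

up to an error $\delta$. By (F3) we can fix in advance a number $\delta$ of polynomial length for which every system arising in this way is feasible. A solution $v$ is nonzero and satisfies $\psi_{\mathbf C}(v)=0$. A matrix $C\in\mathbf C$ with $C^Tv=0$ is then found column by column.

Use this $\delta$ in (6) and (7). By (2) and (3), both maps are linear circuits of polynomial size. The proofs of Theorems 3.1 and 3.2 show that a fixed point of (6) gives a solution to (1), and that a zero of (7) on the sphere gives a solution to (8), unless they give a vector $y$ as above. For (7) the latter can happen only with $\mathbf C=\mathrm{abs}(\mathbf A)$. Now apply (F1) and (F2). □

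For the lower bounds we show that the midpoints and the radii can be given unrelated coefficient matrices. Let $G,H\in R^{k\times k}$ and $c,d\in R^k$, $d\ge0$. Consider the system

$$x'=G\mu(\mathbf x)+c,\qquad x''=H\nu(\mathbf x)+d. \tag{9}$$

Put $P=(H+G)/2$ and $Q=(H-G)/2$. Split these matrices into positive and negative parts, $P=P_1-P_2$ and $Q=Q_1-Q_2$, and let $\kappa=\|\,|P|+|Q|\,\|$. For $\omega\ge0$ put $\mathbf r=(0;\omega e)$. We associate with (9) the following system in the unknowns $\mathbf x,\mathbf z,\mathbf y_1,\dots,\mathbf y_4\in D^k$:

$$\begin{aligned}
\mathbf x+\mathbf z&=\mathbf r,\\
[1,3]\times\mathbf x+2\mathbf z+\mathbf y_1&=3\mathbf r,\\
\mathbf y_l+\mathbf y_{l+1}&=\mathbf r,\qquad l=1,2,3,\\
\mathbf x+P_1\mathbf y_1+P_2\mathbf y_2+(-Q_1)\mathbf y_3+(-Q_2)\mathbf y_4&=\big(c;\ d+\omega(P_1+Q_1)e\big).
\end{aligned} \tag{10}$$

This is a system (1) of order $6k$ with proper $\mathbf A$ and $\mathbf b$. The real matrices $A\in\mathbf A$ are obtained by replacing the block $[1,3]I$ with $2I+T$, where $T$ is diagonal and $\|T\|\le1$.

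**Proposition 4.2** *i) Projection onto $\mathbf x$ is a bijection from the solutions to (10) onto the solutions to (9). A solution to (10) is proper if $x''\ge0$ and $\nu(\mathbf x)\le\omega e$.*

*ii) If (10) holds with a residual of norm at most $\varepsilon$, then each equation in (9) holds up to $(1+6\kappa)\varepsilon$.*

*iii) If $I-GT$ is nonsingular, then so is $A$, and*

$$\|A^{-1}\|\le6+(1+6\kappa)\|(I-GT)^{-1}\| .$$

*The same holds with $|A|$ and $H$ in place of $A$ and $G$.*

**Proof.** By (2), $[1,3]\times\mathbf x=(2x'+\mu(\mathbf x);2x''+\nu(\mathbf x))$. The first five block equations are therefore equivalent to

$$\mathbf z=(-x';\omega e-x''),\qquad \mathbf y_1=\mathbf y_3=(-\mu(\mathbf x);\omega e-\nu(\mathbf x)),\qquad \mathbf y_2=\mathbf y_4=(\mu(\mathbf x);\nu(\mathbf x)).$$

Since $P-Q=G$ and $P+Q=H$, substitution into the last equation gives (9). This proves i).

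With a residual $\varepsilon$, the midpoints and radii of $\mathbf z,\mathbf y_1,\dots,\mathbf y_4$ deviate from these expressions by at most $\varepsilon,3\varepsilon,4\varepsilon,5\varepsilon,6\varepsilon$, respectively. This proves ii).

Apply the same elimination to a real system with matrix $A$ and a right-hand side of norm at most 1. It gives $z=-x$ and $y_l=(-1)^lTx$ up to errors at most 6, and then $\|(I-GT)x\|\le1+6\kappa$. This proves iii) for $A$. In $|A|$ only the signs in front of $Q_1$ and $Q_2$ change, which replaces $G$ by $H$. □

**Theorem 4.1** *Problem I is PPAD-complete. Moreover, it is PPAD-hard to find $\mathbf x$ with*

$$\|\mathbf A\times\mathbf x-_h\mathbf b\|\le1/500,$$

*even for systems with all of the following properties:*

*i) the entries of $\mathbf A$ belong to $\{0,\pm\frac12,\pm1,\pm2,[1,3]\}$, with at most five nonzero entries in each row and column;*

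*ii) every $A\in\mathbf A$ is absolutely regular, with $\|A^{-1}\|\le56$ and $\|\,|A|^{-1}\|\le131$;*

*iii) $\mathbf b$ is proper, $\|\mathbf b\|\le17$, and all exact solutions are proper.*

**Proof.** We reduce from the PPAD-complete problem Pure-Circuit [2, Corollary 2.3]. An instance consists of nodes and gates, each node being an output of exactly one gate and an input of exactly one gate. One must assign values $0,1,\bot$ to the nodes so that:

- a NOR gate (two inputs) or a NOT gate (one input) has output 0 if some input is 1, and output 1 if all inputs are 0;
- a PURIFY gate (one input, two outputs) has at least one output in $\{0,1\}$, and copies an input in $\{0,1\}$ to both outputs.

We first encode the gates by a system

$$\xi=(e-B\xi)_+,\qquad B\ge0. \tag{11}$$

Systems of this form, and closely related hardness results, occur for public goods games [17]. We include the argument to obtain explicit constants.

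Take one variable for each node. For a NOR gate with inputs $u,v$ and output $w$, use $\xi_w=(1-2\xi_u-2\xi_v)_+$. For a NOT gate omit $\xi_v$. For a PURIFY gate with input $u$ and outputs $v,w$, introduce two more variables and use

$$\xi_s=(1-4\xi_u)_+,\quad \xi_v=(1-4\xi_s)_+,\qquad \xi_t=(1-2\xi_u)_+,\quad \xi_w=(1-4\xi_t)_+ .$$

Then $B$ has entries $0,2,4$, at most two nonzero entries in each row and column, and $\|B\|\le4$.

Suppose that $\xi\ge0$ satisfies (11) up to $1/10$. Give a node the value 0 if its variable is at most $1/10$, the value 1 if it is at least $1/2$, and $\bot$ otherwise. The NOR and NOT gates are satisfied, since $1-4/10-1/10=1/2$. For a PURIFY gate we have

$$\xi_u\ge\tfrac14\ \Rightarrow\ \xi_s\le\tfrac1{10}\ \Rightarrow\ \xi_v\ge\tfrac12,\qquad\quad \xi_u\le\tfrac14\ \Rightarrow\ \xi_t\ge\tfrac25\ \Rightarrow\ \xi_w\le\tfrac1{10},$$

$$\xi_u\ge\tfrac12\ \Rightarrow\ \xi_t\le\tfrac1{10}\ \Rightarrow\ \xi_w\ge\tfrac12,\qquad\quad \xi_u\le\tfrac1{10}\ \Rightarrow\ \xi_s\ge\tfrac12\ \Rightarrow\ \xi_v\le\tfrac1{10}.$$

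So this gate is satisfied as well.

Now take (9) with $\mathbf x=(\mathbf p,\mathbf q)$ in the form

$$p'=e,\qquad q'=e-\mu(\mathbf p),\qquad p''=B\nu(\mathbf q),\qquad q''=0, \tag{12}$$

that is, with

$$G=\begin{pmatrix}0&0\\-I&0\end{pmatrix},\qquad H=\begin{pmatrix}0&B\\0&0\end{pmatrix}.$$

Form (10) with $\omega=4$. Property i) and the claims on $\mathbf b$ are seen by inspection. We have $\kappa\le4$ and $(GT)^2=(HT)^2=0$. Hence $\|(I-GT)^{-1}\|\le2$ and $\|(I-HT)^{-1}\|\le5$, and Proposition 4.2 gives ii).

Put $\xi=\nu(\mathbf q)\ge0$. For an exact solution to (12) we have $\mu(\mathbf p)=\min\{e,B\xi\}$, and so $\xi=q'=(e-B\xi)_+$. Thus $\xi\le e$ and $0\le p''\le4e$, which completes the proof of iii).

If the residual in (10) is at most $1/500$, then (12) holds up to $1/20$. So $\mu(\mathbf p)$ is within $1/20$ of $\min\{e,B\xi\}$, and $q'$ is within $1/10$ of $(e-B\xi)_+$. Since $\|q''\|\le1/20$, the vector $\xi=\nu(\mathbf q)$ satisfies (11) up to $1/10$. It therefore solves the Pure-Circuit instance.

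By ii), the only answers to Problem I on these systems are solutions to (1). Proposition 4.1 completes the proof. □

**Remark.** The exact solutions to (11) and (12) correspond bijectively. For $B=\begin{pmatrix}0&2\\2&0\end{pmatrix}$ there are three, namely $\xi=(1,0)$, $(0,1)$ and $(\frac13,\frac13)$. So the systems in Theorem 3.1 cannot in general be rewritten as equivalent fixed-point equations for a contraction.

**Theorem 4.2** *Problem II is PPA-complete. Solving (1) is PPA-hard even for systems with all of the following properties:*

*i) $\mathbf A$ and $\mathbf b$ are proper, and every nondegenerate entry of $\mathbf A$ is $[1,3]$;*

*ii) $\mathrm{abs}(\mathbf A)$ is regular, and $\mathbf A\times\mathbf x=0$ has only the zero solution;*

*iii) all solutions are proper.*

**Proof.** We reduce from the PPA-complete problem Discrete Ham Sandwich [6, Theorem 2.3]. Given nonempty finite sets $S_1,\dots,S_n$ of integer points in $R^n$, one must find a hyperplane such that each of its open sides contains at most half of each $S_i$. Let $S$ be the union of these sets, and let $\Gamma$ be a positive integer, to be fixed below.

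Take unknowns $\mathbf q_1,\dots,\mathbf q_n$ and $\mathbf p_a$, $a\in S$. For $s\in\{0,1\}$ consider

$$q_i'=-2\sum_{a\in S_i}\mu(\mathbf p_a),\qquad p_a'=\Gamma(a^Tq'+s),\qquad q_i''=0,\qquad p_a''=\sum_{i}\nu(\mathbf q_i)+s. \tag{13}$$

Substituting the first equations into the second brings (13) to the form (9), with $G$ and $H$ independent of $s$. Our system is (10) for $s=1$. Its homogeneous equation is (10) for $s=0$ and $\omega=0$. Property i) is clear. Since $(HT)^2=0$ for every diagonal $T$, the matrix $\mathrm{abs}(\mathbf A)$ is regular.

For $p''\ge0$ we have $\mu(\mathbf p)=\Pi_{p''}(p')$. So with $w=q'$, system (13) is equivalent to

$$w_i+2\sum_{a\in S_i}\Pi_\rho\big(\Gamma(a^Tw+s)\big)=0,\quad i=1,\dots,n,\qquad\text{where }\rho=\sum_j|w_j|+s . \tag{14}$$

On each linear piece, (14) reads $(I+2J)w=sf$. Here $J$ and $f$ have integer entries, of length polynomial in the input length and $\log\Gamma$. The determinant of $I+2J$ is odd, and hence nonzero. For $s=0$ this gives $w=0$, and then all unknowns vanish. This proves ii). For $s=1$, Cramer's rule gives a computable bound of polynomial length on all solutions to (13). Their radii are nonnegative, so a suitable $\omega$ gives iii).

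It remains to recover a hyperplane from a solution with $s=1$. Put $(\hat w,\hat s)=(w,1)/\rho$ and

$$S^\pm=\{a\in S:\ \pm(a^T\hat w+\hat s)>1/\Gamma\}.$$

Dividing (14) by $2\rho$ we obtain

$$\Big|\sum_{a\in S_i}\Pi_1\big(\Gamma(a^T\hat w+\hat s)\big)\Big|\le\frac12 .$$

Points of $S^+$ contribute 1 to this sum, and all other points contribute at least $-1$. The integer $\#(S_i\cap S^+)-\#(S_i\setminus S^+)$ is therefore at most zero. Thus $S^+$ contains at most half of each $S_i$, and by symmetry so does $S^-$.

The pair $(\hat w,\hat s)$ satisfies, up to an error $1/\Gamma$, the following linear system in $(v,t)$:

$$a^Tv+t\le0\ \ (a\in S\setminus S^+),\qquad a^Tv+t\ge0\ \ (a\in S\setminus S^-),\qquad \sum_j\mathrm{sgn}(w_j)v_j+t=1 .$$

The length of this system has a polynomial bound $L$ independent of $\Gamma$. Fix $\Gamma=\lceil2^{p_0(L)}\rceil$. By (F3) we find an exact solution $(v,t)$ in polynomial time. Points of $S$ with $a^Tv+t>0$ lie in $S^+$, and those with $a^Tv+t<0$ lie in $S^-$. Finally $v\ne0$, since otherwise $t=1$ and $S=S^+$. So $a^Tv+t=0$ is the required hyperplane.

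By ii), the only answers to Problem II on these systems are solutions to (1). Proposition 4.1 completes the proof. □

## 5 Numerical algorithm

Let $\mathbf A\in D^{n\times n}$ satisfy the conditions of Theorem 3.1. By Theorem 4.1, no method solves all such systems in polynomial time, unless all problems in PPAD can be so solved. A finite method is obtained by piecewise linear continuation, in the manner of B. Eaves and H. Scarf [4]. Such a method needs a starting right-hand side with only one solution, and the Midpoint Law provides it.

Identify $D^n$ with $R^{2n}$ and put $F(\mathbf x)=\mathbf A\times\mathbf x$. For each $j$, cut the plane of $(x_j^-,x_j^+)$ into sectors by the coordinate axes. For each entry $[-q,p]$ or $[p,-q]$, $p,q>0$, in column $j$, cut it further by the lines $px_j^++qx_j^-=0$ and $qx_j^++px_j^-=0$.

A *cell* is a product of $n$ closed sectors. It is a cone with $2n$ independent generators, and each of its facets is shared with exactly one other cell. If the columns of $V$ are the generators and those of $W$ are their images under $F$, then $F(V\lambda)=W\lambda$ for $\lambda\ge0$.

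**Numerical Algorithm**

1. Put $\mathbf x^{(0)}=(0;e)$ and $d=\mathbf b-_hF(\mathbf x^{(0)})$. Let $\mathbf x^{(\varepsilon)}=\mathbf x^{(0)}+(\varepsilon,\varepsilon^2,\dots,\varepsilon^{2n})$. Treat $\varepsilon>0$ as infinitesimal, so that comparisons are lexicographic.

2. Start in the cell containing $\mathbf x^{(\varepsilon)}$, with $\lambda=V^{-1}\mathbf x^{(\varepsilon)}$ and $t=0$.

3. Move to the other end of the segment

$$W\lambda-td=F(\mathbf x^{(\varepsilon)}),\qquad\lambda\ge0,\quad0\le t\le1. \tag{15}$$

4. If $t=1$, set $\varepsilon=0$ and return $V\lambda$. Otherwise a component of $\lambda$ has vanished. Pass through the corresponding facet to the adjacent cell and repeat step 3.

Step 3 is one simplex pivot and takes $O(n^2)$ arithmetic operations.

**Proposition 5.1** *If $\mathrm{pro}(\mathbf A)$ and $\mathrm{abs}(\mathbf A)$ are regular, then for every $\mathbf b$ the algorithm, run in exact arithmetic, visits no cell twice and returns a solution to (1).*

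**Proof.** The inverses of the matrices in $\mathrm{pro}(\mathbf A)$ and $\mathrm{abs}(\mathbf A)$ are uniformly bounded. By (5), bounded sets therefore have bounded preimages under $F$.

Suppose that $F(\mathbf x)=F(\mathbf x^{(0)})$. The right-hand side has zero midpoint, so (5) gives $x'=0$. The function $r\mapsto(\mathbf a\times(0;r))''$ is linear on each half-axis, with slopes in $\mathrm{abs}(\mathbf a)$. Its difference quotients thus lie in $\mathrm{abs}(\mathbf a)$. Hence $C(x''-e)=0$ for some $C\in\mathrm{abs}(\mathbf A)$, and $\mathbf x=\mathbf x^{(0)}$.

Near $\mathbf x^{(0)}$, each product $\mathbf a_{ij}\times\mathbf x_j$ equals $\alpha\mathbf x_j$ for a constant $\alpha\in\mathrm{pro}(\mathbf a_{ij})$. The only exception is $[-p,p]\times\mathbf x_j=(0;px_j''+p|x_j'|)$ for $p>0$. So locally

$$F(\mathbf x)=(A_1x';\ A_2x''+A_3|x'|)$$

with constant matrices, where $A_1\in\mathrm{pro}(\mathbf A)$ and $A_2\in\mathrm{abs}(\mathbf A)$. This map is injective. By compactness, all preimages of $F(\mathbf x^{(\varepsilon)})$ tend to $\mathbf x^{(0)}$ as $\varepsilon\to0$. For small $\varepsilon$ the only preimage is therefore $\mathbf x^{(\varepsilon)}$.

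For small $\varepsilon$ the point $\mathbf x^{(\varepsilon)}$ is interior to a fixed cell, on which $F$ is nonsingular. Any nonzero linear functional of $F(\mathbf x^{(\varepsilon)})$, or of $F(\mathbf x^{(\varepsilon)})+d$, is thus a nonconstant polynomial in $\varepsilon$. So these two vectors avoid the finitely many proper subspaces spanned by vectors chosen among $d$ and the images of generators.

Consequently every nonempty set (15) is a bounded segment of positive length. No inequality is tight in its interior, and exactly one is tight at each end. An end lying on a facet is also an end of the segment in the adjacent cell. The segments therefore form disjoint paths and cycles, and a path can end only at $t=0$ or $t=1$.

Only one end has $t=0$, so the path which starts there reaches $t=1$. Its sequence of cells is the same for all small $\varepsilon$. Letting $\varepsilon\to0$ in the last cell gives $\lambda\ge0$ with $W\lambda=\mathbf b$. □
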